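# The Cost of an Unknown Detection Function in Source Localisation from Binary Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile agents must locate a stationary source from binary readings. The probability of detection is an unknown non-increasing function of distance, and distance is measured in an unknown norm. No smoothness is assumed. A closed-loop strategy is constructed with the following guarantee: whenever agents that know the detection function can reach accuracy $\varepsilon$ with $N$ readings, it does so with $O(\ln(1/\varepsilon)(N/\ln N)^{3/2})$ readings. For $\varepsilon\le 1/N$ this is shown to be optimal up to a constant factor. If the contours of the detection function need not be scaled copies of one another, the cost of not knowing it becomes exponential. For each fixed smooth range-dependent function there is asymptotically no cost, and the D-optimal Cramér–Rao bound is attained without a model. Finally, an envelope for the detection function is shown to become useful in the worst case when its error falls below the order $\sqrt{\ln N/N}$.

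## I. Introduction

A binary sensor reports only whether a signal was detected. Its readings are usually turned into a position estimate through a model for the probability of detection. That model depends on the emitted power, the medium and the sensor threshold, which a search team will often not know. It is therefore important to understand how much longer a search takes without it.

Selvaratnam, Shames, Manton and Ristic [1] analyse a discretised Bayesian estimator for this problem, derive D-optimal formations, and steer the agents into formation about the current estimate. They also consider knowing only an envelope for the detection function. In their simulations, the estimator stops working once the envelope is too loose. They leave the theory of the closed loop, and the design of consistent or time-optimal strategies, as open problems.

We determine the worst-case cost of having no model, counted in readings. The benchmark is the best adaptive strategy designed for the true detection function. If the benchmark needs at most $N$ readings for accuracy $\varepsilon$, then on the order of

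$$\ln(1/\varepsilon)\,(N/\ln N)^{3/2}$$

readings suffice without a model (Theorem III.6). This many can be necessary (Theorem IV.1). The strategy handles discontinuous, very weak and very short-ranged signals, as well as contours of unknown symmetric convex shape. It need not be told $N$, and it certifies its own accuracy.

Three further results show the limits of this law. It fails exponentially when different contours have different shapes (Theorem IV.2). The loss vanishes asymptotically for a fixed smooth function of range (Theorem V.1). An envelope removes most of the loss if it is accurate enough, and otherwise does not help in the worst case (Theorem VI.1).

Earlier work can be grouped by whether it assumes a detection model. Among model-based methods, [2] treats an unknown release rate and threshold, and [3] derives Cramér–Rao bounds with unknown power. In both, the function is known up to finitely many parameters. Optimal search times under a known measurement-dependent noise law are studied in [4], where a measurement interrogates a set of locations.

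Among model-free methods, [5] treats noise-free binary detectors. Chen and Mitra [6] exploit unimodality and symmetry of an unknown energy field sampled by passive sensors, and [7] adds active sampling. These works bound the error of particular estimators, rather than comparing with the best strategy that knows the field.

Such comparisons have been made for estimating the centre of a symmetric density from independent samples. Stone [8] showed that not knowing the density is asymptotically free. Compton and Valiant [9], the work closest to ours, showed that for unimodal densities it has a polynomial cost at finite sample sizes, without determining that cost. Testing a candidate centre for symmetry, and hiding steps at random positions, are both ideas that appear in [9]. We also use noisy binary search [10]–[12], and the packing of a sphere by shallow caps familiar from the metric entropy of convex sets [13].

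Section II states the problem. The strategy is built in Section III, and the lower bounds are proved in Section IV. Sections V and VI treat D-optimality and envelopes, and Section VII concludes. The appendices contain the probabilistic tools.

## II. Problem formulation

Let $q\in\{2,3\}$ and let $\|\cdot\|$ be the Euclidean norm. The source $s$ lies in the closed unit ball $S\subset\mathbb R^q$. A reading taken at $\xi\in\mathbb R^q$ equals 1 with probability $\ell(s,\xi)$, conditionally on the past.

Fix $R\ge4$ and $\kappa\ge1$. Let $\mathcal L$ be the class of functions

$$\ell(s,\xi)=\rho\big(\nu(\xi-s)\big),$$

where the *profile* $\rho:[0,\infty)\to[0,1]$ is non-increasing and is constant on $[R,\infty)$, and $\nu$ is a norm with $\|x\|\le\nu(x)\le\kappa\|x\|$. The value $\rho(R)$ is the false detection rate. The choice $\nu=\|\cdot\|$ gives the range-dependent setting of [1].

A *strategy* chooses each location $\xi_k$ from the earlier readings and a random seed, and finally returns an estimate $\hat s$. We count readings and do not charge for travel. Throughout, $0<\varepsilon\le1/2$ and $L:=\ln(1/\varepsilon)$. The positive constants $c,C$ may change from line to line. They depend only on $R$, $\kappa$ and the parameter $\gamma$ introduced below.

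**Definition II.1 (Informed and Model-Free Costs).** A strategy *succeeds* for $\ell$ if $\Pr(\|\hat s-s\|\le\varepsilon)\ge3/4$ for every $s\in S$. The *informed cost* $n^*(\ell,\varepsilon)$ is the least number of readings with which some strategy succeeds for $\ell$. The *model-free cost* $n^\circ(N,\varepsilon)$ is the least number with which a single strategy succeeds for all $\ell\in\mathcal L$ satisfying $n^*(\ell,\varepsilon)\le N$.

Given its seed, a strategy with $n$ readings has at most $2^n$ outputs. Drawing $s$ uniformly from $S$ shows that success requires $2^n\varepsilon^q\ge3/4$. Hence

$$n^*(\ell,\varepsilon)\ge\max\{2,L\}.\tag{1}$$

## III. Estimation of source location without a model

We first show that a small informed cost forces the profile to have a usable feature at every scale. We then show how to exploit such a feature, and finally how to find it. Increasing $R$ only enlarges $\mathcal L$, so in this section we assume $R\ge16\kappa$.

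### A. Definitions and informative scales

Put $A(p):=\arcsin\sqrt p$ and $\varphi:=A\circ\rho$. The *drop* of a function over an interval is its value at the left end minus its value at the right end. Fix $\gamma\in(0,1/30]$, and let $N\ge\max\{L,N_0\}$, where $N_0$ is a sufficiently large constant. Define

$$B:=N^\gamma,\qquad \Delta:=\frac1{12}\sqrt{\frac{\ln B}{N}},\qquad G:=NB^6,\qquad H:=NB^{12}.$$

Let $J$ be the least integer with $\varepsilon B^J\ge1$. The *scales* are $T_j:=\kappa\varepsilon B^{J-j}$ for $0\le j\le J$. When a scale $T$ is fixed, we write $u_i:=2^{-i}T$.

**Definition III.1.** A scale $T$ is *informative* if at least one of the following holds:

- **(a)** $\varphi(a)-\varphi(a+T)\ge3\Delta$ for some $a\ge RT$;
- **(b)** $\varphi(a)-\varphi(a+u_i)\ge(2^{qi}/G)^{1/2}$ for some integer $i\ge0$ and some $a\in[u_i,RT]$.

Condition (a) describes a steep contour far from the source. Condition (b) describes a feature near the source that is strong enough to be found by scanning.

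**Theorem III.2 (Necessary Features).** *If $\ell\in\mathcal L$ and $n^*(\ell,\varepsilon)\le N$, then $T_0,\dots,T_{J-1}$ are all informative.*

*Proof.* Suppose that (a) and (b) both fail at $T=T_j$, and fix any strategy with $N$ readings. Draw $s$ uniformly from the ball of radius $\tau:=\min\{T/\kappa,1\}$ about the origin, so that $\nu(s)\le T$. Let $P_s$ be the law of the seed and readings. Let $\tilde P_s$ be their law under the flattened profile $r\mapsto\rho(\max\{r,RT\})$.

Fix $\xi$. As $s$ varies, the flattened probability stays in $[\rho(a+2T),\rho(a)]$, where $a=\max\{\nu(\xi)-T,RT\}$. Since (a) fails, the image of this interval under $A$ has length at most $6\Delta$. Let $p_0(\xi)$ be the point of the interval closest to $1/2$. Because $dp/dA=2\sqrt{p(1-p)}$, each $p$ in the interval satisfies

$$(p-p_0)^2\le144\Delta^2p_0(1-p_0).$$

Let $P^0$ be the law generated by $p_0$, which does not depend on $s$. As $144N\Delta^2=\ln B$, Lemma A.2(ii) gives

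$$\tilde P_s(E)^2\le B\,P^0(E)\quad\text{for every event }E.\tag{2}$$

If $j=0$, then $RT\ge R$ and in fact $\tilde P_s=P^0$.

The effect of flattening is

$$h(\xi,s):=\varphi(\nu(\xi-s))-\varphi(\max\{\nu(\xi-s),RT\}).$$

Since (b) fails, $\varphi(T)-\varphi(RT)\le RG^{-1/2}$, and $\varphi(u_i)-\varphi(2u_i)\le(2^{qi}/G)^{1/2}$ for $i\ge1$. Summing these bounds, $h^2\le C\min\{2^{qi}/G,1\}$ wherever $\nu(\xi-s)\ge u_i$. Moreover, $h=0$ when $\nu(\xi-s)\ge RT$, and the event $\nu(\xi-s)\le r$ has probability at most $(r/\tau)^q$. Splitting into dyadic shells and using $T/\tau\le\kappa B$, we obtain for every $\xi$

$$\mathbb E_s\,h(\xi,s)^2\le C(T/\tau)^q\sum_{i\ge0}\min\{G^{-1},2^{-qi}\}\le\frac{CB^3\ln G}{G}.$$

Define the event

$$E_s:=\{\|\hat s-s\|\le\varepsilon\}\cup\Big\{\sum_{k=1}^Nh(\xi_k,s)^2>\tfrac1{16}\Big\}.$$

Under $P^0$, the locations and the estimate are independent of $s$. Markov's inequality therefore gives $\mathbb E_sP^0(E_s)\le(\varepsilon/\tau)^q+B^{-2}$ when $N_0$ is large.

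If $j\ge1$, then $\varepsilon/\tau\le1/B$, and (2) with Jensen's inequality gives $\mathbb E_s\tilde P_s(E_s)\le\sqrt{2/B}$. If $j=0$, then $\tau=1$ and $\mathbb E_s\tilde P_s(E_s)\le1/4+B^{-2}$. Both bounds are at most $1/3$. Lemma A.2(i) now yields

$$\mathbb E_sP_s(\|\hat s-s\|\le\varepsilon)\le\tfrac13+\tfrac14<\tfrac34 .$$

Thus no strategy with $N$ readings succeeds. ∎

*Remark III.1.* A comparison of two source locations would give a drop of only order $N^{-1/2}$. The extra factor $\sqrt{\ln N}$ in $\Delta$ is needed to match the lower bound.

### B. Confidence regions from symmetry

Write $\operatorname{dir}(v):=v/\|v\|$. We use the elementary inequality

$$\|\operatorname{dir}(v)-\operatorname{dir}(v')\|\le2\|v-v'\|/\|v\|.\tag{3}$$

For distinct points $x,y$ with midpoint $m$, define the open cone

$$\Gamma(x,y):=\{z\ne m:\ \|\operatorname{dir}(z-m)-\operatorname{dir}(y-x)\|<1/\kappa\}.$$

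**Lemma III.3.** *If $\ell\in\mathcal L$ and $\ell(s,x)>\ell(s,y)$, then $s\notin\Gamma(x,y)$.*

*Proof.* We claim that $\nu(v+w)\ge\nu(v-w)$ whenever $\|\operatorname{dir}(v)-\operatorname{dir}(w)\|\le1/\kappa$. The claim is symmetric in $v$ and $w$, so assume $t:=\|w\|/\|v\|\le1$. Then $w=tv+w'$ with $\|w'\|\le\|w\|/\kappa$, and

$$\nu(v+w)-\nu(v-w)\ge2t\nu(v)-2\nu(w')\ge0 .$$

If $s\in\Gamma(x,y)$, take $v=s-m$ and $w=(y-x)/2$. This gives $\nu(s-x)\ge\nu(s-y)$, and hence $\ell(s,x)\le\ell(s,y)$. ∎

To *probe* a point $\xi$ with accuracy $\delta$, take $\lceil5\delta^{-2}\ln N\rceil$ readings there. Report the interval of half-width $\delta$ centred at $A(\hat p)$, where $\hat p$ is the frequency of detections. The probe is *accurate* if this interval contains $A(\ell(s,\xi))$. By Lemma A.1, it is inaccurate with probability at most $2N^{-5}$.

Fix a finite set $\mathcal E$ of unit vectors such that every unit vector is at distance less than $1/(3\kappa)$ from one of them. For $e\in\mathcal E$, let $\psi_e(u):=\varphi(u\nu(e))$. This is the transformed probability of detection at $s+ue$. Let $i_0$ be the least integer with $2^{i_0}\ge24\kappa^2B$, and put $\delta_i:=(2^{qi}/H)^{1/2}$.

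A *survey* takes a centre $\hat s$, a scale $T$ and distances $(r_e)_{e\in\mathcal E}$, and proceeds as follows.

1. Form the balls of radius $2RT$ about $\hat s$ and about all the points $\hat s\pm r_ee$.
2. For each $i\ge i_0$ with $\delta_i\le2$, choose at most $C2^{qi}$ points such that every point of these balls is within $u_i/(12\kappa^2)$ of a chosen point. Probe each chosen point with accuracy $\delta_i/5$.
3. Whenever $x\neq y$ and the interval reported at $x$ lies strictly above the interval reported at $y$, remove $\Gamma(x,y)$ from $S$. Return the remaining compact set $U$.

A survey uses at most $CH$ probes and $CH\ln^2N$ readings.

**Lemma III.4.** *Suppose that all probes of a survey are accurate. Then $s\in U$. Suppose also that $\|\hat s-s\|\le T/\kappa$, and that either (b) holds at $T$ or*

$$r_e\ge10T\quad\text{and}\quad\psi_e(r_e-9T)-\psi_e(r_e+9T)\ge\Delta\qquad\text{for all }e\in\mathcal E.\tag{4}$$

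*Then every point of $U$ is within $T/(2\kappa B)$ of $s$.*

*Proof.* The first statement follows from Lemma III.3. For the second, we begin by finding, for each $e$, an index $i\ge i_0$ and a number $b\ge u_i/\kappa$ with

$$\psi_e(b)-\psi_e(b+u_i)\ge\delta_i,\qquad\min\{b,|b-r_e|\}\le(R+1)T.\tag{5}$$

Since $2^{i_0}\le48\kappa^2B$ and $q+2\le5$, we have $2^{-i_0}G^{-1/2}\ge\delta_{i_0}$ when $N_0$ is large.

Suppose (b) holds with $a$ and $i$, and put $b=a/\nu(e)$. As $1\le\nu(e)\le\kappa$, we have $b\in[u_i/\kappa,RT]$, and $\psi_e$ drops by at least $(2^{qi}/G)^{1/2}$ over $[b,b+u_i]$. If $i\ge i_0$, this gives (5). Otherwise, divide that interval into pieces of length $u_{i_0}$. One piece has drop at least $2^{-i_0}G^{-1/2}$, which gives (5) with index $i_0$.

Suppose instead that (4) holds. Divide its interval into $18\cdot2^{i_0}$ equal pieces. Since $\Delta/18\ge G^{-1/2}$, one piece again gives (5).

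Now let $\|z-s\|\ge12\kappa u_{i_0}$. Choose $e\in\mathcal E$ at distance less than $1/(3\kappa)$ from $\operatorname{dir}(z-s)$. Take $i,b$ from (5) and write $u=u_i$. Since $\delta_i\le\pi/2$, the survey uses the index $i$. The points

$$x^*=s-\Big(b-\frac u{2\kappa}\Big)e,\qquad y^*=s+\Big(b+u+\frac u{2\kappa}\Big)e$$

lie in the surveyed balls. Let $x,y$ be probes of index $i$ within $u/(12\kappa^2)$ of $x^*,y^*$ respectively. Then $\nu(x-s)\le b\nu(e)$ and $\nu(y-s)\ge(b+u)\nu(e)$. By (5), the transformed probability at $x$ exceeds that at $y$ by at least $\delta_i$. Each reported interval has length $2\delta_i/5$, so $\Gamma(x,y)$ is removed.

The midpoint $m$ of $x$ and $y$ is within $2u$ of $s$, and $y^*-x^*=(2b+u)e$. By (3),

$$\|\operatorname{dir}(z-m)-\operatorname{dir}(z-s)\|\le\frac1{3\kappa},\qquad\|\operatorname{dir}(y-x)-e\|\le\frac1{3\kappa}.$$

Therefore $z\in\Gamma(x,y)$ and $z\notin U$. Finally, $12\kappa u_{i_0}\le T/(2\kappa B)$. ∎

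### C. The closed loop

It remains to find distances satisfying (4) when (a) holds. The radius of a steep contour could be anywhere, but its level can take only $O(1/\Delta)$ essentially different values. We therefore track all the levels $\lambda_k:=k\Delta$, for $1\le k\le\pi/(2\Delta)$, while the source estimate is refined.

Set $\hat s_0=0$. Stage $j=0,\dots,J-1$ uses $T=T_j$ and has three steps. In stage 0 the first two are omitted, and all $r_e$ are set to 0.

1. **Track.** For each $e$ and $k$, run the search of Lemma B.1 with tolerance $2T$ and failure probability $N^{-5}$, and call its output $\hat b_{e,k}$. The search interval is $[0,R]$ if $j=1$. Otherwise it has half-width $6T_{j-1}$ and is centred at the previous output. A comparison at $u\ge0$ takes $\lceil5\Delta^{-2}\rceil$ readings at $\hat s_j+ue$, and declares the target to exceed $u$ exactly when $A(\hat p)\ge\lambda_k$. At $u<0$ it declares this without taking readings.
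2. **Select.** For each $e$, consider the levels $k$ with $\hat b_{e,k}\ge10T$. Probe both points $\hat s_j+(\hat b_{e,k}\pm8T)e$ with accuracy $\Delta/4$. Let $r_e$ be the $\hat b_{e,k}$ with the largest estimated drop between its two points. If there is no such level, put $r_e=0$.
3. **Survey.** Run a survey with centre $\hat s_j$. Let $\hat s_{j+1}$ be the lexicographically least point of $U$, or 0 if $U$ is empty.

**Proposition III.5.** *With $\gamma=1/30$, the procedure takes at most $CL(N/\ln N)^{3/2}$ readings. For every $\ell\in\mathcal L$ and $s\in S$, the following holds with probability at least $1-1/N$. The last region $U$ contains $s$, and it has diameter at most $\varepsilon$ if $T_0,\dots,T_{J-1}$ are informative.*

*Proof.* Each search interval has length at most $CBT$, so each search makes at most $C\ln N$ comparisons. Steps 1 and 2 therefore cost at most $C\Delta^{-3}\ln N$ readings per stage. They are run $J-1\le L/\ln B$ times, for a total of at most $CL\Delta^{-3}$. Since $J\le3L$, the surveys cost at most $CLN^{7/5}\ln^2N$. Both totals obey the stated bound.

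Call level $k$ *sharp at $T$ along $e$* if some $b\ge0$ satisfies

$$\psi_e(b)\ge\lambda_k+\Delta,\qquad\psi_e(b+T)\le\lambda_k-\Delta.$$

In that case $b_{e,k}:=\sup\{u:\psi_e(u)\ge\lambda_k\}$ lies in $[b,b+T]\cap[0,R]$. A level that is sharp at $T$ is also sharp at every larger scale.

If $\|\hat s_j-s\|\le T/\kappa$, then for $u\ge0$

$$\psi_e(u+T)\le A\big(\ell(s,\hat s_j+ue)\big)\le\psi_e(\max\{u-T,0\}).\tag{6}$$

For a sharp level, (6) and Lemma A.1 show that a comparison is correct with probability at least $0.97$ whenever $|u-b_{e,k}|\ge2T$. Lemma B.1 then applies with target $b_{e,k}$, provided the search interval contains it.

There are at most $N^3$ probes and searches in all. Hence, with probability at least $1-2N^{-2}$, every probe is accurate and every search that starts under the conditions just described is successful. On this event every region contains $s$.

Assume that the scales are informative. We show by induction that $\|\hat s_j-s\|\le T_j/\kappa$ and that, in each stage $j\ge1$, Step 1 gives $|\hat b_{e,k}-b_{e,k}|\le6T_j$ for every level sharp at $T_j$.

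The first assertion holds for $j=0$. Given it at stage $j\ge1$, the second follows from Lemma B.1. Indeed, the search interval is either $[0,R]$, or it contains $b_{e,k}$ because the level was also sharp at $T_{j-1}$.

If (b) holds at $T=T_j$, Lemma III.4 applies directly. Otherwise (a) holds, which forces $j\ge1$. For each $e$, the function $\psi_e$ then drops by at least $3\Delta$ over $[b,b+T]$, where $b=a/\nu(e)\ge16T$. Some level $k$ is consequently sharp, with $b_{e,k}\ge16T$. This level is considered in Step 2, and by (6) the true drop between its two probes is at least $2\Delta$. The selected level thus has true drop at least $\Delta$. By (6), condition (4) holds, and Lemma III.4 again applies.

In both cases $U$ lies within $T_{j+1}/(2\kappa)$ of $s$. This completes the induction. The diameter bound follows from $T_J=\kappa\varepsilon$. ∎

**Theorem III.6 (Model-Free Localisation).**

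1. *For all $N\ge2$ and $\varepsilon\le1/2$,*
$$n^\circ(N,\varepsilon)\le C\,L\,(N/\ln N)^{3/2}.$$
2. *For each $\delta\in(0,1/4]$ there is a strategy with a stopping rule, depending only on $q,R,\kappa,\varepsilon,\delta$, with the following properties for all $\ell\in\mathcal L$ and $s\in S$. It stops with error greater than $\varepsilon$ with probability at most $\delta$. If $N_*:=\max\{n^*(\ell,\varepsilon),1/\delta\}$ is finite, its expected number of readings is at most $CL(N_*/\ln N_*)^{3/2}$.*

*Proof.* For Statement 1 we may assume $N\ge L$, by (1). Apply Theorem III.2 and Proposition III.5 with $\max\{N,N_0\}$ in place of $N$, and return $\hat s_J$.

For Statement 2, put $N_1=\lceil\max\{N_0,L,2/\delta\}\rceil$. Run the procedure afresh with $N=N_1,2N_1,4N_1,\dots$ until its last region is non-empty and has diameter at most $\varepsilon$. An error requires some run to exclude $s$, which has probability at most $2/N_1\le\delta$.

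By (1), $N_1\le CN_*$. The cost bounds up to the first run with $N\ge N_*$ grow geometrically, so their sum obeys the stated bound. From then on, each run fails to stop with probability at most $1/8$, while the cost bound grows by a factor of at most 3 per run. ∎

*Remark III.2.* Profiles that never become constant, such as the Friis model in [1], are covered when the benchmark is confined to a bounded region. Choose $R$ so large that the benchmark never measures at $\nu$-distance greater than $R$ from the source. Theorem III.2, applied to $\rho(\min\{r,R\})$, gives drops that occur within $[0,R]$. The subsequent analysis needs only these drops and monotonicity.

## IV. Limits of model-free localisation

In this section, $\sigma$ is the ramp that equals 1 on $(-\infty,0]$, $1-x$ on $[0,1]$, and 0 on $[1,\infty)$. All detection probabilities lie in $[1/4,3/4]$, where $A$ is 2-Lipschitz.

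### A. Range-dependent probability of detection

By (1), the class defining $n^\circ(N,\varepsilon)$ is empty when $L>N$. The next theorem therefore covers the whole range $\varepsilon\le1/N$, up to a constant factor in $L$.

**Theorem IV.1 (Optimality).** *There are constants $c,C>0$ such that, for $N\ge C$ and $\ln N\le L\le cN$,*

$$n^\circ(N,\varepsilon)\ge c\,L\,(N/\ln N)^{3/2}.$$

*This holds even if the norm is known to be Euclidean and the profile is known to be continuous, with values in $[1/4,3/4]$.*

*Proof.* For a small constant $c_1>0$, put

$$K=\Big\lfloor c_1\sqrt{N/\ln N}\Big\rfloor,\quad\theta=\frac1{4K},\quad M=\Big\lfloor(\varepsilon^2K^3L)^{-1/2}\Big\rfloor,\quad w=\frac1{KM}.$$

We have $\ln M\ge L-\frac34\ln N-\frac12\ln L-1$. Hence, for large $N$,

$$L/5\le\ln M\le L,\qquad K^3M^2\varepsilon^2\ln M\le1,\qquad\varepsilon\le w,\qquad\frac1{M\varepsilon}\le N^2.\tag{7}$$

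Divide $[3,4)$ into $K$ equal bands, and each band into $M$ slots of length $w$. A vector $m\in\{1,\dots,M\}^K$ selects one slot $[a_k,a_k+w)$ in each band $k$. Define

$$\rho_m(r)=\frac14+\frac14\sigma\big(M(r-2)\big)+\theta\sum_{k=1}^K\sigma\Big(\frac{r-a_k}w\Big).$$

Obtain $\rho_{m,k}$ by replacing $w$ with $\varepsilon/11$ in the $k$th summand. This profile has one sharp step among $K-1$ blunt ones.

*Informed cost.* Apply Lemma B.2 to the ramp at radius 2 to reach accuracy $11/M$. Then apply it to the sharp step to reach accuracy $\varepsilon$. This works with probability at least $0.8$, and by (7) it takes at most $C(L+K^2\ln N)$ readings. When $c$ and $c_1$ are small, every $\rho_{m,k}$ therefore has informed cost at most $N$.

*Model-free cost.* Fix a strategy with $n\le10^{-3}K\theta^{-2}\ln M$ readings. Draw $m$, $k$ and $s\in\{0,3\varepsilon e_1\}$ independently and uniformly, where $e_1$ is the first coordinate vector. Let $P_{m,s}$ be the law under the blunt profile $\rho_m$.

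The profile $\rho_m$ is $KM\theta$-Lipschitz. For the two sources, the sum $D$ in Lemma A.2 is thus at most $n(6\varepsilon KM\theta)^2\le0.036$, by (7). The two success events are disjoint. Hence the average success probability under $\rho_m$ is at most $\frac12(1+\sqrt{0.036})<0.6$.

Let $Z_k$ count the readings whose distance from $s$ lies in band $k$, and let $Y_k$ count those in its selected slot. Put

$$y=\frac1{1600\theta^2},\qquad z=\frac{\ln M}{12\theta^2}.$$

The profiles $\rho_{m,k}$ and $\rho_m$ differ only in the selected slot of band $k$, so for this pair $D\le4\theta^2Y_k$. By Lemma A.2(i), sharpening step $k$ raises the success probability by at most

$$\tfrac1{20}+P_{m,s}(Z_k>z)+P_{m,s}(Y_k>y,\ Z_k\le z).\tag{8}$$

Since $\sum_kZ_k\le n$, the second term has average at most $n/(Kz)\le0.012$.

For the third term, fix $k$, $s$ and every coordinate of $m$ except $m_k$. Let $Q$ be the law $P_{m,s}$ with $m_k=1$. Changing $m_k$ alters the profile only in band $k$, and by at most $\theta$. On $\{Z_k\le z\}$, the sum $X$ in Lemma A.2 is therefore at most $6\theta^2z=\frac12\ln M$. Thus

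$$P_{m,s}(Y_k>y,\ Z_k\le z)^2\le\sqrt M\;Q(Y_k>y,\ Z_k\le z).$$

On any path with $Z_k\le z$, at most $z/y\le134\ln M$ slots of band $k$ receive more than $y$ readings. Averaging over $m_k$ and using Jensen's inequality bounds the third term of (8) by $(134\ln M/\sqrt M)^{1/2}$. This is at most $1/20$ for large $N$.

The average success probability under $\rho_{m,k}$ is consequently less than $0.6+0.05+0.012+0.05<3/4$. The strategy fails for some $\rho_{m,k}$. Finally, $K\theta^{-2}\ln M=16K^3\ln M$ is of order $L(N/\ln N)^{3/2}$. ∎

*Remark IV.1.* For fixed $\alpha\ge1$, the two bounds give $n^\circ(N,N^{-\alpha})\asymp N^{3/2}/\sqrt{\ln N}$. They also give $\sup_\varepsilon n^\circ(N,\varepsilon)\asymp N^{5/2}/(\ln N)^{3/2}$.

### B. Contours of different shapes

The contours of a function in $\mathcal L$ are symmetric, convex and scaled copies of one another. Without the last property, no polynomial bound in the informed cost is possible, even for nearly spherical contours.

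**Theorem IV.2 (Exponential Gap).** *Let $\varepsilon$ be small and $w=\varepsilon^{4/(q+3)}$. There is a family of functions $\ell(s,\xi)=f(\xi-s)$ with the following properties.*

1. *Each $f:\mathbb R^q\to[1/4,3/4]$ is continuous and even. For $1/4<\lambda\le3/4$, the set $\{f\ge\lambda\}$ is convex and lies between the centred balls of radii $2$ and $2+w$.*
2. *Each member has informed cost at most $C\ln(1/\varepsilon)$.*
3. *A strategy that succeeds for every member needs at least $c\,\varepsilon^{-2(q-1)/(q+3)}$ readings.*

*Proof.* For an orthonormal basis $V=(v_1,\dots,v_q)$, let $\nu_V$ be the norm whose unit ball is the convex hull of $S$ and the points $\pm(1+20w)v_i$. Note that $\nu_V\le\|\cdot\|$. Put $h=\varepsilon/11$ and $a=2+w-h$, and define

$$f_V(x)=\frac14+\frac12\min\Big\{\sigma\Big(\frac{\nu_V(x)-2}w\Big),\ \sigma\Big(\frac{\|x\|-a}h\Big)\Big\}.$$

Each set $\{f_V\ge\lambda\}$ is the intersection of two norm balls. Also $f_V=3/4$ for $\|x\|\le2$, and $f_V=1/4$ for $\|x\|\ge2+w$. This proves Statement 1.

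One application of Lemma B.2 gives a point $z$ with $\|z-s\|\le11w$. Suppose $x=z\pm uv_i-s$, with $u\ge0$ and $\|x\|\le a$. Then $u\le2+12w$, so for small $w$

$$\nu_V(x)\le\frac{2+12w}{1+20w}+11w\le2 .$$

Along these rays, the detection probability therefore falls from $3/4$ to $1/4$ between distances $a$ and $a+h$ from the source. A second application of Lemma B.2 proves Statement 2.

For Statement 3, let $f_0(x)=\frac14+\frac12\sigma((\|x\|-2)/w)$. Suppose a unit vector $v$ satisfies $(1+20w)|\langle v,v_i\rangle|\le1$ for all $i$. Then the half-space $\langle v,\cdot\rangle\le1$ contains the unit ball of $\nu_V$, so $\nu_V(v)=1$. Since $h\le w$, it follows that $f_V=f_0$ along the ray through $v$. Using $\sec t\ge1+t^2/2$, we see that $f_V$ and $f_0$ differ only within angle $7\sqrt w$ of some $\pm v_i$.

Draw $V$ by a uniformly random rotation, and draw $s$ uniformly from $\{0,3\varepsilon e_1\}$. Under $f_0$ the locations are independent of $V$. The probability that any of $n$ readings is taken where the two functions differ is thus at most $Cnw^{(q-1)/2}$. Also, $A\circ f_0$ is $1/w$-Lipschitz. Two applications of Lemma A.2(i) bound the average success probability by

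$$\frac12+\frac{3\varepsilon\sqrt n}{2w}+Cnw^{(q-1)/2}.$$

Both $(w/\varepsilon)^2$ and $w^{-(q-1)/2}$ equal $\varepsilon^{-2(q-1)/(q+3)}$, and the result follows. ∎

## V. D-optimal performance without a model

The difficult profiles of Section IV depend on the required accuracy. We now fix a smooth profile and the Euclidean norm, and let the number $n$ of readings grow.

As computed in [1, Section IV], a reading at distance $r>0$ in direction $e$ has Fisher information matrix $I(r)ee^\top$, where

$$I(r):=\frac{\rho'(r)^2}{\rho(r)[1-\rho(r)]}.$$

Let $I_*:=\sup_rI(r)$. The information matrix of any $n$ readings has trace at most $nI_*$, so its determinant is at most $(nI_*/q)^q$. The D-optimal Cramér–Rao bound is therefore $q(nI_*)^{-1}\mathrm{Id}$. The formations of [1] use knowledge of both $\rho$ and $s$ to reach this bound. In the spirit of [8], we show that neither is needed.

**Theorem V.1 (Asymptotic Efficiency).** *There are strategies with at most $n$ readings, depending only on $n,q,R$, with the following property. For $\nu=\|\cdot\|$, every non-constant twice continuously differentiable profile with values in $(0,1)$, and every $s\in S$,*

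$$\sqrt n\,(\hat s-s)\ \longrightarrow\ \mathcal N\big(0,\,qI_*^{-1}\mathrm{Id}\big)\quad\text{in distribution}.$$

*Proof.* In this proof, implied constants may depend on $\rho$. The strategy has three phases.

*Pilot estimate.* Run the procedure of Section III with $\kappa=1$, $\gamma=1/30$, $\varepsilon=n^{-0.3}$ and $N=\lceil n^{0.6}\rceil$. This takes $o(n)$ readings. We check that all its scales are informative for large $n$. There are $0<r_0<r_1$ and $\beta>0$ with $\varphi'\le-\beta$ on $[r_0,r_1]$.

If $RT\le r_0$, then (a) holds with $a=r_0$, because $T\ge B\varepsilon$, $B\varepsilon/\Delta\to\infty$ and $\Delta\to0$. If $RT>r_0$, take the least $i\ge0$ with $u_i\le\min\{r_0,r_1-r_0\}$. Then $u_i$ is bounded below and $2^i=O(B)$, so (b) holds with $a=r_0$. By Proposition III.5, the output $z$ satisfies $\|z-s\|\le\varepsilon$ with probability tending to 1.

*Choice of radius.* For each positive multiple $r$ of $1/\ln n$ up to $R$, take $\lceil n^{0.98}\rceil$ readings at each of $z+re_1$ and $z+(r+n^{-1/4})e_1$. This also takes $o(n)$ readings. By Hoeffding's inequality, with probability tending to 1 all the frequencies are within $n^{-0.48}$ of their means.

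Let $\hat p(r)$ be the first frequency and $\hat g(r)$ the difference quotient of the two. For $u\ge1/\ln n$, the distance $\|z+ue_1-s\|$ equals $u+O(\varepsilon)$ and has derivative $1+O(\varepsilon^2\ln^2n)$. Hence, uniformly in $r$,

$$\hat p(r)=\rho(r)+o(1),\qquad\hat g(r)=\rho'(r)+O(n^{-0.23}).$$

Choose $r$ to maximise $\hat g^2/(\hat p(1-\hat p))$. Then $I(r)\to I_*$, and $|\rho'(r)|$ stays bounded away from zero. On exceptional events where a formula is undefined, the strategy returns 0.

*Formation.* Divide the remaining readings equally among the $2q$ points $z\pm re_i$. Let $\hat p_i^\pm$ be the resulting frequencies, and return

$$\hat s_i=z_i-\frac{\hat p_i^+-\hat p_i^-}{2\hat g(r)},\qquad i=1,\dots,q .$$

We have $\|z\pm re_i-s\|=r\mp(s_i-z_i)+O(\varepsilon^2\ln n)$. Condition on successful outcomes of the first two phases. The bias of $\hat s_i$ is then $O(\varepsilon n^{-0.23}+\varepsilon^2\ln n)=o(n^{-1/2})$. The coordinates are independent, and each has variance $(1+o(1))q/(nI_*)$. The central limit theorem for bounded triangular arrays completes the proof. ∎

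## VI. Inexact knowledge of the probability of detection

We now return to the intermediate situation of [1, Section V]. Suppose that the agents are given a function $\hat\ell$ with $|A(\hat\ell)-A(\ell)|\le\eta$ everywhere. If also $\hat\ell\ge\ell$, it is called an *envelope*.

**Theorem VI.1 (Value of an Envelope).** *Consider the functions $\ell\in\mathcal L$ with $n^*(\ell,\varepsilon)\le N$.*

1. *Let $\gamma\in(0,1/30]$ and let $N$ be large. If $\eta\le\frac1{24}\sqrt{\gamma\ln N/N}$, then $CLN^{1+12\gamma}\ln^2N$ readings suffice.*
2. *There is a constant $C_0$ such that, if $\eta\ge C_0\sqrt{\ln N/N}$, the lower bound of Theorem IV.1 still holds for a suitable envelope $\hat\ell$.*

*Proof.* In Statement 1 we have $\eta\le\Delta/2$. Put $\hat\psi_e(u)=A(\hat\ell(0,ue))$. Replace Steps 1 and 2 of the procedure by the following rule, which takes no readings. Choose $r_e\ge16T$ with $\hat\psi_e(r_e)-\hat\psi_e(r_e+T)\ge2\Delta$, and put $r_e=0$ if this is impossible. When (a) holds, such distances exist, and they satisfy (4). Theorem III.2 and Lemma III.4 therefore apply at every stage as before. Only the $J\le3L$ surveys use readings, which gives the bound.

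For Statement 2, use the profile $\rho_m$ from the proof of Theorem IV.1 with every $m_k=M$. It dominates every profile in that proof, and differs from each by at most $\theta$. It is thus a common envelope with $\eta\le2\theta\le C_0\sqrt{\ln N/N}$, and the proof is unchanged. ∎

*Remark VI.1.* The case $\eta=0$ gives an explicit informed strategy for every $\ell\in\mathcal L$. Its number of readings is optimal up to a factor $L\,(n^*)^{o(1)}$.

## VII. Conclusion

A source can be localised from binary readings with no model for the profile or for the common shape of the contours. For $\varepsilon\le1/N$, the worst-case cost is of order $\ln(1/\varepsilon)(N/\ln N)^{3/2}$, where $N$ is the informed cost. The lower bound comes from having to discover which contour is steepest. This loss disappears asymptotically for a fixed smooth profile, is largely removed by a sufficiently accurate envelope, and becomes exponential when contours differ in shape.

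Several questions remain. We have no upper bound matching the exponent in Theorem IV.2. The constants in Section III are large, so a practical implementation would need further work. It would also be valuable to charge for travel, and to treat several sources or a moving one.

## Appendix A. Adaptive Bernoulli measurements

The lemmas below are adaptations of standard inequalities [14], [15]. They use the fact that Bernoulli laws with means $p,p'$ have Hellinger affinity

$$\sqrt{pp'}+\sqrt{(1-p)(1-p')}=\cos\big(A(p)-A(p')\big).$$

**Lemma A.1.** *If $\hat p$ is the average of $m$ independent Bernoulli variables with mean $p$, then $\Pr(|A(\hat p)-A(p)|\ge\delta)\le2e^{-m\delta^2}$.*

*Proof.* By [14, Theorem 1], the tail beyond $p'$ has probability at most $\exp(-m\,\mathrm{KL}(p'\|p))$. Jensen's inequality gives

$$\mathrm{KL}(p'\|p)\ge-2\ln\cos\big(A(p')-A(p)\big)\ge\big(A(p')-A(p)\big)^2 .$$

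Apply this to both tails. ∎

**Lemma A.2.** *Fix a strategy with $n$ readings. Let $P,P'$ be the laws of its seed and readings under detection probabilities $p(\xi),p'(\xi)$. Write $p_k=p(\xi_k)$ and $p'_k=p'(\xi_k)$, and define, with $0/0=0$,*

$$D=\sum_{k=1}^n\big(A(p_k)-A(p_k')\big)^2,\qquad X=\sum_{k=1}^n\frac{(p_k-p'_k)^2}{p'_k(1-p'_k)}.$$

*For every event $E$ and every $t\ge0$:*

- *(i)* $P(E)\le P'(E\cup\{D>t\})+\sqrt t$;
- *(ii)* $P(E\cap\{X\le t\})^2\le e^tP'(E)$.

*Proof.* For (i), define a hybrid law $Q$. It uses $p_k$ while the partial sum of $D$, including its $k$th term, is at most $t$, and it uses $p'_k$ afterwards. That term is known before the $k$th reading is taken, so $Q$ is well defined. The laws $Q$ and $P$ agree on subsets of $\{D\le t\}$. Hence $P(E)\le Q(E\cup\{D>t\})$.

Fix the seed, so that the possible histories form a finite binary tree. By backward induction, the affinity $\alpha$ of $Q$ and $P'$ is at least the smallest product of one-step affinities along a path. Since $\cos x\ge1-x^2/2$, we get $\alpha\ge1-t/2$. The total variation distance is at most $\sqrt{1-\alpha^2}\le\sqrt t$. Averaging over the seed proves (i).

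For (ii), define $Q$ in the same way from $X$. At each step, the conditional second moment of the likelihood ratio is either 1, or 1 plus the corresponding term of $X$. Backward induction gives $\mathbb E_{P'}(dQ/dP')^2\le e^t$. Since $P(E\cap\{X\le t\})\le Q(E)$, the Cauchy–Schwarz inequality proves (ii). ∎

## Appendix B. Noisy binary search

The first lemma is the backtracking search of [10], run on three grids to allow for unreliable comparisons near the target.

**Lemma B.1.** *Let $b$ lie in a known interval of length at most $Mh$, where $M\ge2$ and $h>0$ is the tolerance. Suppose that, whenever $|u-b|\ge h$, a comparison at $u$ correctly reports whether $b>u$ with conditional probability at least $0.97$. Then, for $\delta\in(0,1/2]$, at most $C\ln(M/\delta)$ comparisons give an estimate within $3h$ of $b$ with probability at least $1-\delta$.*

*Proof.* Of the three grids $2h(3\mathbb Z+i)$, $i=0,1,2$, at least two have no point in $(b-h,b+h)$. For each grid, cover the known interval by $2^d\le CM$ consecutive cells, with $d\geq1$. Form the binary tree whose leaves are these cells, and attach to each leaf an infinite path of copies of it.

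Start a walk at the root. At any other node, first make comparisons at both endpoints of its interval, and move to the parent if they place $b$ outside. Otherwise, and always at the root, move down. At an internal node use a comparison at the midpoint to choose the child. On an attached path, move to the next copy.

Consider a grid that avoids $(b-h,b+h)$. Each step makes at most three comparisons. With conditional probability at least $0.91$ they are all correct, and the walk moves one edge towards the far end of the path attached to the correct cell. Any other step loses at most one edge. By Azuma's inequality, after $C\ln(M/\delta)$ steps the net progress is at least $d$ with probability at least $1-\delta/3$. The walk is then on the correct path, and the midpoint of its current interval is within $3h$ of $b$.

Return the median of the three midpoints. ∎

**Lemma B.2.** *Let $\|z-s\|\le t\le1$, $0<h\le t$ and $a\ge2$, and let $v_1,\dots,v_q$ be orthonormal. On the rays $z\pm uv_i$, $u\ge0$, suppose that the detection probability is at least $p+\theta$ within distance $a$ of $s$, and at most $p$ at distance $a+h$ or more. If everything except $s$ is known, then $C\theta^{-2}\ln(2t/h)$ readings give an estimate within $11h$ of $s$ with probability at least $0.9$.*

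*Proof.* Put $x=s-z$. For $v=\pm v_i$, the ray in direction $v$ leaves the ball of radius $a$ about $s$ at

$$b_v=\langle x,v\rangle+\sqrt{a^2-\|x\|^2+\langle x,v\rangle^2}\ \in[a-t,a+t].$$

The derivative of $b_v$ with respect to $a$ is at most $2/\sqrt3<2$. By Hoeffding's inequality, $C\theta^{-2}$ readings therefore provide a comparison satisfying Lemma B.1 with tolerance $2h$. Comparisons at negative $u$ need no readings.

Running the $2q$ searches with $\delta=1/60$ estimates every $b_v$ to within $6h$, with probability at least $0.9$. Since $\langle x,v_i\rangle=(b_{v_i}-b_{-v_i})/2$, this determines $s$ to within $6\sqrt3\,h<11h$. ∎
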